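# The sum of the trace ratio has polynomially many local maximizers of at most exponential condition number

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A,B,C$ be real symmetric $m\times m$ matrices with $B$ positive definite. On the Stiefel manifold $\{V\in\mathbb R^{m\times\ell}\mid V^\top V=I_\ell\}$, the function
$$\frac{\operatorname{tr}(V^\top AV)}{\operatorname{tr}(V^\top BV)}+\operatorname{tr}(V^\top CV)$$
has at least $\binom m\ell$ KKT points, counted as subspaces, when all of them are nondegenerate. We attach a scale-invariant condition number to each nondegenerate KKT point. We prove that, for $\kappa\ge2$, at most $(m\log\kappa)^c$ local maximizers have condition number at most $\kappa$, where $c$ is an absolute constant. The same bound holds for the fixed points of the self-consistent-field (SCF) iteration that have an eigenvalue gap and a local convergence factor at most $1-1/\kappa$. For $C=\eta B$ with $\eta>0$, there are $O(m^4)$ strict local maximizers, with no assumption on conditioning.

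**Keywords** trace ratio, Stiefel manifold, nonlinear eigenvalue problem, self-consistent-field iteration, local maximizer, Wronskian

**MSC(2020)** 65F15, 15A18, 90C26, 14P10

## 1 Introduction

We consider the problem
$$\max_{V^\top V=I_\ell}f(V),\qquad f(V):=\frac{\phi_A(V)}{\phi_B(V)}+\phi_C(V),\tag{1.1}$$
where $\phi_M(V):=\operatorname{tr}(V^\top MV)$, the matrices $A,B,C\in\mathbb R^{m\times m}$ are symmetric, $B$ is positive definite, and $1\le\ell<m$. Since $f$ depends only on the column space of $V$, we always count column spaces.

Zhang and Li [16] showed that a KKT point $V$ spans an invariant subspace of
$$E(V)=\frac{A}{\phi_B(V)}-\frac{\phi_A(V)}{[\phi_B(V)]^2}B+C,$$
and that a global maximizer satisfies the stronger condition
$$E(V)V=VM_V,\qquad \operatorname{eig}(M_V)=\{\lambda_1(E(V)),\dots,\lambda_\ell(E(V))\}.\tag{1.2}$$
In [17] they analyzed the SCF iteration, which replaces $V$ by an orthonormal basis of the dominant $\ell$-dimensional eigenspace of $E(V)$. Its limits satisfy (1.2), and they argued that this gives it an advantage over methods that only seek a KKT point.

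How many candidates does (1.2) leave, and how many local maximizers are there? For $C=0$ every local maximizer is global [18], but this already fails for $C=\eta B$ [15]. Equations such as (1.2) have a unique solution when the eigenvalue gap is uniformly large relative to the nonlinearity [5]. We know of no general polynomial bound when $\ell$ grows with $m$. Counting all KKT points cannot give one: if they are nondegenerate, the Morse inequalities modulo 2 on the Grassmann manifold show that there are at least $\binom m\ell$ of them.

Our bounds use a condition number $\kappa(V)$, defined in (3.3), which compares the Hessian of $f$ with that of the underlying linear eigenvalue problem. We prove the following.

1. For $\kappa\ge2$, at most $(m\log\kappa)^c$ nondegenerate local maximizers have $\kappa(V)\le\kappa$ (Theorem 6.3). The constant $c$ is absolute, and no eigenvalue gap is assumed. The bound remains polynomial in $m$ for $\kappa$ as large as $2^{m^{O(1)}}$.
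2. The same bound holds for the solutions of (1.2) with $\lambda_\ell>\lambda_{\ell+1}$ at which the SCF iteration has local convergence factor at most $1-1/\kappa$.
3. If $C$ is replaced by $\tau C$, then for all $\tau\in[1,2]$ outside a set of measure $\epsilon$, the number of *all* solutions of (1.2) with $\lambda_\ell>\lambda_{\ell+1}$ is polynomial in $m$, $\log(1/\epsilon)$ and $\log\log(4\|B\|_2\|B^{-1}\|_2)$ (Corollary 6.4).
4. For $C=\eta B$ with $\eta>0$, there are $O(m^4)$ strict local maximizers, degenerate or not (Theorem 5.1).

We do not know whether the dependence on $\kappa$ can be removed for general $C$.

The KKT conditions reduce to two equations in two unknowns. These involve a sum of $\ell$ eigenvalues, whose algebraic degree can be $\binom m\ell$. We show that such sums nevertheless have only polynomially many real zeros along a curve of low degree. We then construct a curve of low degree that separates the well-conditioned solutions from the degenerate points.

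The first step rests on the Wronskian method of Voorhoeve and van der Poorten [14]. It gives polynomial bounds for sums of powers and radicals of polynomials [3, 9], where the Wronskians factor explicitly. For eigenvalues we instead average the Wronskians over permutations. Averaging appears in the oscillation estimates of Novikov and Yakovenko [11], and a careful choice of Wronskians is used in recent work on Abelian integrals [19]. Theorem 4.1 is an elementary, explicit estimate in this circle of ideas. By contrast, counting complex zeros on all branches can give factorial numbers [4]. The second step composes Newman's rational approximants [10], as is done for threshold circuits in [12]. The two steps are joined by a Rolle argument of the kind introduced by Khovanskii [8].

Section 2 collects preliminaries. Section 3 defines the condition number and gives the reduction to two unknowns. Section 4 bounds the zeros of sums of eigenvalues. Sections 5 and 6 treat the case $C=\eta B$ and the general case, and Section 7 concludes.

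**Notation.** Eigenvalues of Hermitian matrices are ordered as $\lambda_1\ge\dots\ge\lambda_m$. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, $|M|=(M^2)^{1/2}$ for self-adjoint $M$, and $\log=\log_2$. Variables used as subscripts of functions denote partial derivatives. For a real analytic $g\not\equiv0$ on an interval, $Z(g)$ is its number of zeros, with multiplicity. Finally,
$$J=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad S_0=\{1,\dots,\ell\}.$$

## 2 Preliminaries

### 2.1 Wronskians

The Wronskian $W(g_1,\dots,g_j)=\det(g_i^{(k-1)})_{i,k\le j}$ of linearly independent analytic functions is not identically zero.

**Lemma 2.1** (See [14] and [9, Theorem 21]). *Let $g_1,\dots,g_n$ be linearly independent real analytic functions on an open interval, and let $W_j=W(g_1,\dots,g_j)$. Every $g\not\equiv0$ in their real span satisfies*
$$Z(g)\le n-1+2\sum_{j=1}^nZ(W_j).$$

*Proof.* Assume that the right-hand side is finite. Put $W_0=1$, $U_0=g$ and $U_j=W(g_1,\dots,g_j,g)$. A classical identity gives
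$$U_{j-1}'W_j-U_{j-1}W_j'=W_{j-1}U_j.$$
Let $k\le n$ be the least index with $U_k\equiv0$. Then $U_{k-1}$ is a nonzero constant multiple of $W_k$. For $j<k$, cancel the common zeros in $U_{j-1}/W_j$ and apply Rolle's theorem between its poles. This gives
$$Z(U_{j-1})\le Z(U_j)+Z(W_{j-1})+Z(W_j)+1.$$
Sum over $j<k$. □

### 2.2 Semialgebraic sets

A *sign class* of a finite family of real polynomials is a set obtained by prescribing the sign ($+$, $0$ or $-$) of each member. A set has *complexity at most $d$* if it is a union of sign classes of a family of at most $d$ polynomials of degree at most $d$. Its boundary lies in the zero set of the product of the nonzero members.

**Lemma 2.2** (See [2, Chapters 7 and 14]). *There is an absolute constant $c_0$ such that the following hold for $n\le9$ and $d\ge2$.*

1. *A family of at most $d$ polynomials of degree at most $d$ has at most $d^{c_0}$ nonempty sign classes in $\mathbb R^n$.*
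2. *A coordinate projection of a subset of $\mathbb R^n$ of complexity at most $d$ has complexity at most $d^{c_0}$.*

### 2.3 Sums of eigenvalues

Let $H$ be a Hermitian matrix depending affinely on real parameters, with orthonormal eigenvectors $u_i$ and characteristic polynomial $p=\det(zI-H)$. A set $S\subset\{1,\dots,m\}$ is *separated* at a parameter value if $\lambda_i\ne\lambda_j$ for all $i\in S$, $j\notin S$. Near such a value, $h=\sum_{i\in S}\lambda_i$ is analytic. For parameters $x,y$, possibly equal, perturbation theory [7] gives
$$h_x=\sum_{i\in S}u_i^*H_xu_i,\qquad h_{xy}=2\sum_{i\in S,\,j\notin S}\frac{\operatorname{Re}[(u_i^*H_xu_j)(u_j^*H_yu_i)]}{\lambda_i-\lambda_j}.\tag{2.1}$$

**Lemma 2.3.** *Let $\Phi$ be a real polynomial of total degree at most $d$ in the parameters and $z_1,\dots,z_m$, symmetric in the $z_i$. Substituting $z_i=\lambda_i$ gives a polynomial of degree at most $d$ in the parameters.*

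*Proof.* Express $\Phi$ through elementary symmetric polynomials. The $k$th of these, evaluated at the eigenvalues, has degree at most $k$ in the parameters. □

**Lemma 2.4** (See [13]). *Fix real symmetric $B$ and $C$.*

1. *For a dense set of complex Hermitian $A$, the matrix $A-rB+bC$ has simple eigenvalues for all $(r,b)\in\mathbb R^2$.*
2. *For a dense set of real symmetric $A$, the matrix $A-tB$ has simple eigenvalues for all $t\in\mathbb R$.*

*Proof.* The matrices with a multiple eigenvalue form a semialgebraic set of codimension 3 in the Hermitian case and 2 in the real symmetric case. Adding a subspace of dimension at most 2 or 1, respectively, leaves positive codimension. □

## 3 KKT points and their condition numbers

Given $V$, put
$$r=\frac{\phi_A(V)}{\phi_B(V)},\qquad b=\phi_B(V),\qquad H=H(r,b):=A-rB+bC.$$
Then $H=bE(V)$. For any other point $\widetilde V$, direct expansion gives
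$$\phi_B(\widetilde V)[f(\widetilde V)-f(V)]=\phi_H(\widetilde V)-\phi_H(V)+[\phi_B(\widetilde V)-\phi_B(V)][\phi_C(\widetilde V)-\phi_C(V)].\tag{3.1}$$
Let $[V,V_\perp]$ be orthogonal, and use the local coordinates $V(X)=(V+V_\perp X)(I+X^\top X)^{-1/2}$. For symmetric $M$,
$$\phi_M(V(X))=\phi_M(V)+2\langle V_\perp^\top MV,X\rangle+\langle X,V_\perp^\top MV_\perp X-XV^\top MV\rangle+O(\|X\|^3).$$
Hence $V$ is a KKT point exactly when $V_\perp^\top HV=0$. At such a point, identify $X$ with a vector and define
$$\Lambda X=XV^\top HV-V_\perp^\top HV_\perp X,\qquad U=\sqrt2\,[\operatorname{vec}(V_\perp^\top BV),\operatorname{vec}(V_\perp^\top CV)].$$
Then (3.1) becomes
$$b[f(V(X))-f(V)]=\langle X,\mathcal HX\rangle+O(\|X\|^3),\qquad \mathcal H:=UJU^\top-\Lambda.\tag{3.2}$$

The KKT point is *nondegenerate* if $\mathcal H$ is nonsingular. Its *index* is then the number of positive eigenvalues of $\mathcal H$, so that local maximizers have index zero. Its *condition number* is
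$$\kappa(V):=\big\||\Lambda|^{1/2}\mathcal H^{-1}|\Lambda|^{1/2}\big\|_2.\tag{3.3}$$
This number does not depend on the chosen bases. It is unchanged when $(A,B)$ or $(A,C)$ is multiplied by a positive scalar. It equals 1 if $U=0$, however small the eigenvalue gaps are.

We call $V$ *separated* if $\Lambda$ is nonsingular. In that case $V$ spans the spectral subspace of $H$ belonging to a unique separated set $S$ with $\ell$ elements, called its *type*. The eigenvalues of $\Lambda$ are $\lambda_i-\lambda_j$ for $i\in S$, $j\notin S$. The separated KKT points of type $S_0$ are exactly the solutions of (1.2) with $\lambda_\ell>\lambda_{\ell+1}$.

Now fix $S$, regard $(r,b)$ as free variables, and allow $A$ to be complex Hermitian. Wherever $S$ is separated, put
$$h(r,b)=\sum_{i\in S}\lambda_i(H(r,b)),\qquad F=(F_1,F_2):=(h_r+b,\ h-bh_b).\tag{3.4}$$
With $v_{ij}=(u_j^*Bu_i,\ u_j^*Cu_i)^\top$, define the real symmetric $2\times2$ matrices
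$$K_{ij}=\frac{2\operatorname{Re}(v_{ij}v_{ij}^*)}{\lambda_i-\lambda_j},\qquad K=\sum_{i\in S,\,j\notin S}K_{ij},\qquad G=\sum_{i\in S,\,j\notin S}|K_{ij}|.\tag{3.5}$$
Up to the factor 2, $K$ and $G$ evaluate the forms of $\Lambda^{-1}$ and $|\Lambda|^{-1}$ on the off-diagonal blocks of $B$ and $C$, where $\Lambda$ is formed from the spectral subspace of $S$. Thus they do not depend on the choice of eigenvectors, and they are continuous in $(r,b)$ and in the data. Put
$$\kappa_0(r,b)=\|G^{1/2}(J-K)^{-1}G^{1/2}\|_2,$$
with $\kappa_0=\infty$ if $J-K$ is singular.

**Lemma 3.1.**

1. *Distinct separated KKT points of type $S$ give distinct zeros $(r,b)$ of $F$.*
2. *Wherever $F_1=0$, we have $b>0$, and the Jacobian determinant of $F$ is $-b\det(J-K)$.*
3. *At a separated nondegenerate KKT point, $\kappa_0(r,b)\le\kappa(V)+1$.*

*Proof.* By (2.1), $h_r=-\phi_B(V)$ and $h-bh_b=\phi_A(V)-r\phi_B(V)$. Since $(r,b)$ and $S$ determine the subspace, item 1 follows.

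Formula (2.1) also gives $h_r<0$ and
$$K=\begin{bmatrix}h_{rr}&-h_{rb}\\-h_{rb}&h_{bb}\end{bmatrix}.$$
Where $h_r=-b$, the Jacobian matrix of $F$ is
$$\begin{bmatrix}h_{rr}&1+h_{rb}\\-b(1+h_{rb})&-bh_{bb}\end{bmatrix}.$$
This proves item 2.

At a separated KKT point, $K=U^\top\Lambda^{-1}U$. If $\mathcal H$ is nonsingular, then so is $J-K$, and the Woodbury identity gives
$$-|\Lambda|^{1/2}\mathcal H^{-1}|\Lambda|^{1/2}=\operatorname{sign}(\Lambda)+Y(J-K)^{-1}Y^\top,\qquad Y=|\Lambda|^{1/2}\Lambda^{-1}U.$$
Since $Y^\top Y=G$, the last term has norm $\kappa_0$. □

The *local convergence factor* $\rho(V)$ at a separated solution of (1.2) is the spectral radius of the derivative of the SCF map. The next lemma specializes known formulas for this derivative [1, 6].

**Lemma 3.2.** *Let $V$ be a separated solution of (1.2), and put*
$$\mu_\pm=-h_{rb}\pm\sqrt{h_{rr}h_{bb}}.$$
*Then $\mu_-\le0\le\mu_+$ and $\rho(V)=\max\{\mu_+,-\mu_-\}$. If $\mu_+\ne1$, then $V$ is nondegenerate and $\kappa(V)\le\max\{1,|1-\mu_+|^{-1}\}$.*

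*Proof.* Here $\Lambda\succ0$, so $K\succeq0$, which gives the signs of $\mu_\pm$. Since $V_\perp^\top HV=0$, passing from $V$ to $V(X)$ changes $r$ and $b$ to first order by $-2\langle V_\perp^\top CV,X\rangle$ and $2\langle V_\perp^\top BV,X\rangle$. The block $V_\perp^\top HV$ therefore changes by $UJU^\top X$, and the derivative of the SCF map is $\Lambda^{-1}UJU^\top$.

This operator is similar to the symmetric operator $T=\Lambda^{-1/2}UJU^\top\Lambda^{-1/2}$. Its nonzero eigenvalues are those of $JK$, and $JK$ has the eigenvalues $\mu_\pm$. Finally, $\mathcal H=\Lambda^{1/2}(T-I)\Lambda^{1/2}$, so $\kappa(V)=\|(I-T)^{-1}\|_2$. □

Any bound on the number of local maximizers must grow with $m$, even for $\kappa(V)=1$.

**Example 3.3.** Let $n=m-\ell+1$ and $s_j=\ell-1+j$, and take
$$B=C=\operatorname{diag}(I_{\ell-1},1,\dots,n),\qquad A=\operatorname{diag}(m^2I_{\ell-1},a_1,\dots,a_n),\qquad a_j=-s_j^2-(\ell-1)m^2.$$
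All $\binom m\ell$ coordinate subspaces are KKT points. At $V=[e_1,\dots,e_{\ell-1},e_{\ell-1+j}]$ we have $H=A+2s_jB$. Its last $n$ diagonal entries equal $-(s_i-s_j)^2$ plus a common constant, and its first $\ell-1$ entries are larger. Hence $\Lambda\succ0$ and $U=0$. This gives $m-\ell+1$ local maximizers with $\kappa(V)=1$ and $\rho(V)=0$.

## 4 Zeros of sums of eigenvalues

Let $H(x,y)=H_0+xH_1+yH_2$ be Hermitian of order $m\ge2$, and let $p(x,y,z)=\det(zI-H(x,y))$.

**Theorem 4.1.** *Let $q(x,y)$ be a real polynomial of degree $D\ge1$. Let $y(x)$ be real analytic on an open interval, and suppose that along its graph $q=0$, $q_y\ne0$, and all eigenvalues $\lambda_i(x)$ of $H$ are simple. Let $e\ge0$ be an integer and $Q(x,y,z)$ a real polynomial of degree at most $e(m-1)+1$. Put*
$$g_i(x)=\frac{Q}{p_z^{\,e}}\big(x,y(x),\lambda_i(x)\big),\qquad 1\le i\le m.$$
*Then every real linear combination $g\not\equiv0$ of the $g_i$ satisfies*
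$$Z(g)\le2Dm^2(m+D)(m+e).\tag{4.1}$$

*Proof.* Put $w=q_yp_z$ and $s=m+D-2$. Along each curve $(x,y(x),\lambda_i(x))$, the operator $w\,d/dx$ is the polynomial vector field
$$\mathcal D=q_yp_z\,\partial_x-q_xp_z\,\partial_y+(q_xp_y-q_yp_x)\,\partial_z,$$
whose coefficients have degree at most $s$. Define $Q_0=Qq_y^e$ and $Q_{k+1}=w\mathcal DQ_k-(e+2k)Q_k\mathcal Dw$. By induction,
$$g_i^{(k)}=\frac{Q_k}{w^{e+2k}}\big(x,y(x),\lambda_i(x)\big),\qquad \deg Q_k\le(e+2k)s+1.\tag{4.2}$$
The polynomials $Q_k$ do not depend on $i$.

Let $n\le m$ be the dimension of the span of the $g_i$. Choose $\Xi\in\mathbb R^{n\times m}$ such that, for *every* permutation $\pi$ of $\{1,\dots,m\}$, the functions
$$g_k^\pi=\sum_{i=1}^m\Xi_{ki}\,g_{\pi(i)},\qquad 1\le k\le n,$$
form a basis of this span. This is possible because each $\pi$ excludes only the zero set of a nonzero polynomial in $\Xi$. Put $W_j^\pi=W(g_1^\pi,\dots,g_j^\pi)\not\equiv0$.

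For $j\le n$ and indeterminates $z_1,\dots,z_m$, define
$$\Phi_j=\prod_{i=1}^m w(x,y,z_i)^{e+2j-2}\cdot\det\left(\sum_{i=1}^m\Xi_{ai}\frac{Q_k}{w^{e+2k}}(x,y,z_i)\right)_{1\le a\le j,\ 0\le k<j}.$$
By the Cauchy–Binet formula, the determinant is a linear combination of products of $j$ fractions that involve distinct $z_i$. Hence $\Phi_j$ is a polynomial of degree at most
$$d_j=ms(e+2j-2)+j.$$
Substituting $y=y(x)$ and $z_i=\lambda_{\pi(i)}(x)$ turns $\Phi_j$ into $W_j^\pi$ times a nowhere vanishing function.

The product of the $m!$ polynomials obtained by permuting the $z_i$ in $\Phi_j$ is symmetric. By Lemma 2.3, up to a nowhere vanishing factor, $\prod_\pi W_j^\pi$ is the restriction to the graph of a polynomial $\Psi_j(x,y)$ of degree at most $m!\,d_j$.

By analyticity, the graph lies on one irreducible component of $\{q=0\}$. This component is smooth along the graph because $q_y\neq0$, and $\Psi_j$ does not vanish identically on it. Bézout's theorem, with multiplicities, gives
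$$\sum_\pi Z(W_j^\pi)\le D\,m!\,d_j.$$
Summing over $j$ and averaging over $\pi$, we find one permutation with
$$\sum_{j=1}^nZ(W_j^\pi)\le D\sum_{j=1}^md_j=Dm^2s(m+e-1)+\tfrac12Dm(m+1).$$
Lemma 2.1, applied to the corresponding basis, gives
$$Z(g)\le m-1+2Dm^2(m+D-2)(m+e-1)+Dm(m+1).$$
This implies (4.1), since $m-1+Dm(m+1)\le4Dm^3$. □

## 5 Counting for the case $C=\eta B$ ($\eta>0$)

**Theorem 5.1.** *Suppose that $C=\eta B$ with $\eta>0$, and put $N_0=2m^2(m+1)(m+3)+1$.*

1. *There are at most $N_0$ separated KKT points of each type. In particular, (1.2) has at most $N_0$ solutions with $\lambda_\ell>\lambda_{\ell+1}$.*
2. *There are at most $N_0$ strict local maximizers of (1.1).*

*Proof.* Here $H=A-tB$ with $t=r-\eta b$. Fix $S$, and put
$$k(t)=\sum_{i\in S}\lambda_i(A-tB),\qquad u=k-\eta(k')^2.$$
At a separated KKT point of type $S$ we have $k'=-b$ and $k=\eta b^2$. Thus $N$ such points give $N$ distinct zeros of $u$. Wherever $S$ is separated,
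$$u'=k'(1-2\eta k''),\qquad k'<0.\tag{5.1}$$

The function $1-2\eta k''$ cannot vanish on an interval where $S$ is separated. Indeed, by Rellich's theorem [7], $k$ extends from that interval to an analytic function on $\mathbb R$ that is a sum of $\ell$ eigenvalues of $A-tB$. This extension is $O(|t|)$ at infinity, so its second derivative is not a nonzero constant. Hence the $N$ zeros are isolated.

Take a short interval on each side of each zero, with disjoint interiors, such that $S$ is separated on these $2N$ closed intervals and $u\ne0$ at their outer endpoints. At least $N$ of these endpoint values have the same sign. For a small constant $\xi$ of that sign, $u-\xi$ changes sign on each of these $N$ intervals.

These sign changes survive a small perturbation of $A$. By Lemma 2.4 we may therefore assume that all eigenvalues are simple for all $t$. By (5.1) and Rolle's theorem,
$$1-2\eta k''=\sum_{i\in S}(1/\ell-2\eta\lambda_i'')$$
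has at least $N-1$ zeros. Implicit differentiation shows that the summands have the form $Q/p_z^3$ with $\deg Q\le3(m-1)$. Theorem 4.1, with $D=1$ and $e=3$, gives $N\le N_0$. This proves item 1.

For item 2, take $N$ strict local maximizers. Surround them by disjoint closed balls on whose boundaries $f$ is smaller than at the centers. After a small real perturbation of $A$, each ball still contains a local maximizer in its interior. By Lemma 2.4 we may assume that all KKT points are separated. Since $C=\eta B$, we have $UJU^\top\succeq0$. Hence $\mathcal H\preceq0$ forces $\Lambda\succeq0$, and all these maximizers have type $S_0$. Now apply item 1. □

## 6 Counting for the general case

We first approximate the $k$th largest of a list of numbers by a symmetric rational function. No gaps between the numbers are required.

**Lemma 6.1.** *Let $1\le k\le M$ and $0<\epsilon\le1$. There is a quotient $\Theta_k$ of two symmetric polynomials in $t_1,\dots,t_M$, of degree $O(M^2\log^4(2M/\epsilon))$, whose denominator does not vanish on $[-1,1]^M$ and which satisfies*
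$$|\Theta_k(t)-t_{(k)}|\le\epsilon\quad\text{on }[-1,1]^M.$$
*Here $t_{(k)}$ is the $k$th largest coordinate of $t$.*

*Proof.* Put $\xi=\epsilon/(6M)$ and $n=\lceil\log(1/\xi)\rceil$. Following Newman [10], define
$$\psi(x)=\prod_{j=-2}^n(x+2^{-j})^n,\qquad \zeta(x)=\frac{\psi(x)^2}{\psi(x)^2+\psi(-x)^2}.$$
Then $0\le\zeta\le1$ on $\mathbb R$ and $\zeta(-x)=1-\zeta(x)$. For $\xi\le x\le4$, all the ratios $|2^{-j}-x|/(2^{-j}+x)$ are at most 1, and one is at most $1/3$. Hence
$$\zeta\ge1-\xi\ \text{ on }[\xi,4],\qquad \zeta\le\xi\ \text{ on }[-4,-\xi].$$
With $\gamma=(k-\frac12)/M$, put
$$\nu(x)=\frac1M\sum_{a=1}^M\zeta(t_a-x),\qquad v(x)=\zeta\big(\nu(x-\xi)-\gamma\big)\,\zeta\big(\gamma-\nu(x+\xi)\big),$$
and let
$$\Theta_k=\frac{\sum_at_av(t_a)}{\sum_av(t_a)}.$$
Clearing all denominators gives symmetric polynomials of the stated degree.

For $|x|\le1+\xi$, counting the terms of $\nu$ gives
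$$\nu(x)\ge\frac kM-\xi\ge\gamma+\xi\quad\text{if }x\le t_{(k)}-\xi,$$
$$\nu(x)\le\frac{k-1}M+\xi\le\gamma-\xi\quad\text{if }x\ge t_{(k)}+\xi.$$
Consequently $v(t_{(k)})\ge(1-\xi)^2\ge\frac12$, while $v(t_a)\le\xi$ whenever $|t_a-t_{(k)}|\ge2\xi$. The error is therefore at most $2\xi+4M\xi\le\epsilon$. □

Fix $\kappa\ge2$. We call a number *moderate* if it is at most $(m\log\kappa)^c$ for an absolute constant $c$, and a set *tame* if its complexity is moderate. By Lemma 2.2, in dimension at most 9, coordinate projections of tame sets are tame. Moreover, a moderate number of tame sets generate a partition into a moderate number of tame sets. We use these operations only a fixed number of times.

**Lemma 6.2.** *Fix $S$, and suppose that the Hermitian matrix $H(r,b)$ has simple eigenvalues for all $(r,b)\in\mathbb R^2$. There is a tame set $\mathcal T\subset\mathbb R^2$ such that*
$$\{\kappa_0<2\kappa\}\subset\mathcal T\subset\{\det(J-K)\ne0\}.\tag{6.1}$$

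*Proof.* Introduce a real symmetric $2\times2$ matrix $L$, and write $y=(r,b,L)\in\mathbb R^5$. Call $y$ *admissible* if all entries of $LK_{ij}L$ lie in $[-1,1]$ for all $i\in S$, $j\notin S$. We shall approximate $L(J-K)L$ at admissible points.

Fix one of the three distinct positions in a symmetric $2\times2$ matrix. For *all* $i\ne j$, let $w_{ij}(y)$ be that entry of $LK_{ij}L$. The entries of $K_{ij}$ are
$$\frac{2\operatorname{Re}\operatorname{tr}(P_iXP_jY)}{\lambda_i-\lambda_j},\qquad X,Y\in\{B,C\},\qquad P_i=\frac{\operatorname{adj}(\lambda_iI-H)}{p_z(r,b,\lambda_i)}.$$
Thus $w_{ij}=\omega(y,\lambda_i,\lambda_j)$ for a single real rational function $\omega$ of degree at most $2m$, whose denominator does not vanish at these arguments.

Put $\epsilon=1/(6m^2\kappa)$ and $n=\lceil\log(1/\epsilon)\rceil$, and define
$$t_{ij}=\frac{w_{ij}/2}{1+(w_{ij}/2)^{2n}}.$$
We always have $|t_{ij}|\le1$, and
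$$|2t_{ij}-w_{ij}|\le\epsilon\quad\text{if }|w_{ij}|\le1.\tag{6.2}$$

Apply Lemma 6.1 to the list $t(y)$ of these $M=m(m-1)$ numbers. A permutation of the eigenvalues only permutes this list. Multiply the numerator and denominator of $\Theta_k(t(y))$ by a moderate power of the product of the denominators of all $t_{ij}$. Both become polynomials in $y,\lambda_1,\dots,\lambda_m$ that are symmetric in the eigenvalues. By Lemma 2.3, $\Theta_k(t(y))$ is a rational function of $y$ of moderate degree, with a nowhere vanishing denominator.

Next we identify the positions of the wanted terms in the sorted list. Descartes' rule of signs is exact for polynomials with only real roots. Hence $z=\lambda_i$ holds precisely when $p=0$ at $z$ and the sequence $p_z,p_{zz},\dots$ has $i-1$ sign changes there. Each set
$$\{y:t_{ij}(y)\ge t_{i'j'}(y)\}$$
is therefore a projection of a tame subset of $\mathbb R^9$, and so is tame. The set of admissible points is tame for the same reason.

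These sets, taken for all three entries, divide the admissible points into a moderate number of tame parts. On each part there are fixed indices $k(i,j)$ with $t_{ij}=t_{(k(i,j))}$. There are at most $m^2/4$ pairs $i\in S$, $j\notin S$. By (6.2) and Lemma 6.1, on that part
$$\Big|\sum_{i\in S,\,j\notin S}w_{ij}-2\sum_{i\in S,\,j\notin S}\Theta_{k(i,j)}(t)\Big|\le\frac34m^2\epsilon.$$
Treating the three entries in this way gives a symmetric matrix $\widetilde M(y)$. It is rational of moderate degree on each part, and
$$\|\widetilde M(y)-L(J-K)L\|_2\le\frac32m^2\epsilon=\frac1{4\kappa}.\tag{6.3}$$

Let $\mathcal T$ be the projection to the $(r,b)$-plane of the set of admissible $y$ with $\sigma_{\min}(\widetilde M(y))>1/(4\kappa)$. This condition says that $\widetilde M^2-(4\kappa)^{-2}I$ is positive definite, so $\mathcal T$ is tame. By (6.3), $J-K$ is nonsingular on $\mathcal T$.

Conversely, suppose that $\kappa_0(r,b)<2\kappa$, and take $L=(G+\xi I)^{-1/2}$ with $\xi>0$. Since $\pm K_{ij}\preceq G$ for $i\in S$, $j\notin S$, the point $y$ is admissible. As $\xi\to0$,
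$$\|(L(J-K)L)^{-1}\|_2\to\kappa_0(r,b).$$
For small $\xi$ we thus have $\sigma_{\min}(L(J-K)L)>1/(2\kappa)$, and (6.3) gives $(r,b)\in\mathcal T$. □

We can now prove the main theorem.

**Theorem 6.3.** *There is an absolute constant $c$ with the following property. Let $1\le\ell<m$, let $A,B,C\in\mathbb R^{m\times m}$ be symmetric with $B$ positive definite, and let $\kappa\ge2$. Put $N=(m\log\kappa)^c$.*

1. *For each $S$, at most $N$ separated nondegenerate KKT points of type $S$ have $\kappa(V)\le\kappa$.*
2. *For each integer $k\ge0$, at most $2^{k+1}N$ nondegenerate KKT points, separated or not, have index at most $k$ and $\kappa(V)\le\kappa$. In particular, at most $2N$ nondegenerate local maximizers have $\kappa(V)\le\kappa$.*
3. *At most $N$ solutions of (1.2) have $\lambda_\ell>\lambda_{\ell+1}$ and $\rho(V)\le1-1/\kappa$.*

*Proof.* Take any finite set of points as in item 1. By Lemma 3.1, they give distinct zeros of $F$ at which the Jacobian is nonsingular and $\kappa_0\le\kappa+1<2\kappa$. By the implicit function theorem, these zeros and these properties persist under small Hermitian perturbations of $A$. By Lemma 2.4, we may assume that $H(r,b)$ has simple eigenvalues everywhere. Then $F$ is analytic on $\mathbb R^2$.

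Let $\mathcal T$ be the set of Lemma 6.2, and let $\mathcal B$ be an open disk containing the chosen zeros. The boundary of $\mathcal T\cap\mathcal B$ lies in the zero set $\mathcal Z$ of a square-free polynomial $q$ of moderate degree $D$. Choose linear coordinates $(x,y)$ in which $q$ is, up to a constant, monic of degree $D$ in $y$. Its discriminant has at most $D^2$ zeros. Hence $\mathcal Z$ consists of at most $D^3$ points and at most $D(D^2+1)$ analytic graphs on which $q_y\ne0$.

Replacing $B$ by $B+\xi I$ replaces $F_1$ by $F_1-\ell\xi$ and leaves $K$ and $G$ unchanged. In particular, (6.1) remains true. For small $\xi>0$, the chosen zeros persist in the open set $\{\kappa_0<2\kappa\}\cap\mathcal B$. By Sard's theorem, we may therefore assume that 0 is a regular value of $F_1$. Avoiding finitely many further values of $\xi$, we may also assume that $F_1$ does not vanish identically on any of the graphs.

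Now $\Gamma=\{F_1=0\}$ is a smooth one-dimensional submanifold, closed in $\mathbb R^2$. We have
$$F_1=\sum_{i\in S}\frac{bp_z/\ell-p_r}{p_z}(r,b,\lambda_i),$$
and the numerator has degree at most $m$. Theorem 4.1, with $e=1$, applies on each graph. It gives
$$\#(\Gamma\cap\mathcal Z)\le D^3+2D^2(D^2+1)m^2(m+D)(m+1),\tag{6.4}$$
which is moderate.

Let $\gamma$ be a connected component of $\Gamma\setminus\mathcal Z$ containing a chosen zero. It does not meet the boundary of $\mathcal T\cap\mathcal B$, so it lies in that set. By (6.1) and Lemma 3.1, the Jacobian of $F$ is nonsingular along $\gamma$. Thus $F_2$ has no critical point on $\gamma$. It follows that $\gamma$ is not a circle and contains exactly one zero of $F$.

Being bounded, the open arc $\gamma$ has an endpoint in $\Gamma\cap\mathcal Z$. Each point of $\Gamma\cap\mathcal Z$ is an endpoint of at most two components. Including the zeros that lie on $\mathcal Z$, there are at most $3\,\#(\Gamma\cap\mathcal Z)$ chosen zeros. By (6.4), this proves item 1.

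For item 2, again take a finite set of the points in question. Under small real perturbations of $A$ they persist, with the same indices and with $\kappa(V)<2\kappa$. If one of them, $V$, is not separated, replace $A$ by $A+\xi(I-VV^\top)$ for a small $\xi\ne0$. Then $V$ remains a KKT point, and its operator $\Lambda$ becomes the nonsingular operator $\Lambda-\xi I$. Separation is an open condition, so after finitely many such steps all the points are separated.

For a point of type $S=\{i_1<\dots<i_\ell\}$, the number of positive eigenvalues of $-\Lambda$ is
$$d(S)=\#\{(i,j):i\in S,\ j\notin S,\ i>j\}=\sum_{a=1}^\ell(i_a-a).$$
The form of $UJU^\top$ vanishes on the orthogonal complement of the first column of $U$. By (3.2), the index is therefore at least $d(S)-1$, so $d(S)\le k+1$.

The numbers $i_a-a$ form a partition of $d(S)$ that determines $S$, and an integer $d\ge1$ has at most $2^{d-1}$ partitions. Hence at most $2^{k+1}$ types occur. Apply item 1 with $2\kappa$ in place of $\kappa$, and enlarge $c$.

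For item 3, Lemma 3.2 shows that the solutions are nondegenerate with $\kappa(V)\le\kappa$. Apply item 1 with $S=S_0$. □

For solutions of (1.2) with a gap, the assumption on conditioning holds automatically for most weights of the second trace.

**Corollary 6.4.** *Fix $A,B,C$ as in Theorem 6.3 and $0<\epsilon<1$, and put*
$$\kappa=\frac{16m^2(m+1)^2}{\epsilon}\ln\frac{2\lambda_1(B)}{\lambda_m(B)}.$$
*For all $\tau\in[1,2]$ outside a set of measure at most $\epsilon$, equation (1.2) for the data $(A,B,\tau C)$ has at most $(m\log\kappa)^c$ solutions with $\lambda_\ell>\lambda_{\ell+1}$.*

*Proof.* Let $h(r,\beta)$ be the sum of the $\ell$ largest eigenvalues of $A-rB+\beta C$. With $\beta=\tau b$, a separated solution for $(A,B,\tau C)$ satisfies
$$F_2:=h-\beta h_\beta=0,\qquad \tau=-\beta/h_r,\qquad \mu_\pm=\tau\big(-h_{r\beta}\pm\sqrt{h_{rr}h_{\beta\beta}}\big).$$
Use the last two formulas to define $\tau$ and $\mu_\pm$ as functions of $(r,\beta)$, and put $\alpha_\pm=1-\mu_\pm$. Let $\mathcal E$ be the set where $S_0$ is separated, $F_2=0$, $\tau\in[1,2]$ and $|\alpha_+|\le1/\kappa$. By Lemma 3.2 and Theorem 6.3, it suffices to show that $\tau(\mathcal E)$ has measure at most $\epsilon$.

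On $\mathcal E$ we have $\ell\lambda_m(B)\le\beta\le2\ell\lambda_1(B)$, $\alpha_-\ge1$, and
$$\partial_rF_2=-\frac{\beta}{2\tau}(\alpha_++\alpha_-)\ne0.$$
Near each point of $\mathcal E$, the curve $F_2=0$ is thus a graph over $\beta$, with
$$\frac{dr}{d\beta}=-\frac{\tau h_{\beta\beta}}{1+\tau h_{r\beta}}.$$
Along it,
$$\frac{d\ln\tau}{d\ln\beta}=1+\tau h_{r\beta}+\tau h_{rr}\frac{dr}{d\beta}=\frac{2\alpha_+\alpha_-}{\alpha_++\alpha_-}.$$
Hence $|d\tau/d\beta|\le8/(\kappa\beta)$ on $\mathcal E$.

For fixed $\beta$, the points of $\mathcal E$ are simple zeros of $F_2(\cdot,\beta)$. Any finite set of them persists under a perturbation as in Lemma 2.4. Theorem 4.1, with $D=e=1$ and $Q=zp_z+\beta p_\beta$, shows that there are at most $2m^2(m+1)^2$ of them.

Split $\mathcal E$ into countably many disjoint Borel pieces, each lying on one local graph. Integrating over $\beta$ bounds the measure of $\tau(\mathcal E)$ by
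$$2m^2(m+1)^2\int_{\ell\lambda_m(B)}^{2\ell\lambda_1(B)}\frac{8\,d\beta}{\kappa\beta}=\epsilon.\qquad\square$$

## 7 Concluding remarks and future research

Problem (1.1) can have exponentially many KKT points. Among the nondegenerate ones of condition number at most $\kappa$, only $(m\log\kappa)^{O(1)}$ are local maximizers or separated solutions of (1.2). This quantifies the strength of the necessary condition of [16], on which the SCF iteration of [17] is based. For $C=\eta B$ with $\eta>0$, the bound $O(m^4)$ holds for all strict local maximizers and all separated solutions.

Three questions remain open.

1. Can the dependence on $\kappa$ be removed for general $C$? It enters only through Lemma 6.2, which replaces the curve $\det(J-K)=0$ by a curve of low degree.
2. What is the true order of growth? We have not computed $c$. Even for $C=\eta B$, there is a gap between the linear lower bound of Example 3.3 and the bound of Theorem 5.1.
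3. Does a similar bound hold for sums of several trace ratios? Our argument uses the fact that the KKT conditions of (1.1) reduce to exactly two unknowns.
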